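# What Is a Weak Client Worth? A Harmonic-Mean Law for Partial Model Training in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial model training, a weak client evaluates the whole model but back-propagates through only some layers. The guarantee of Lee et al. for their EmbracingFL framework leaves an error floor. We find the best error achievable when frozen layers are accessible only through forward passes. The setting is linear regression with Gaussian features, a Gaussian teacher, and fixed clients and layer assignments, with sample sizes proportional to the dimension $d\to\infty$.

We determine the optimal limiting risk for every fixed number of forward passes. The lower bound covers all adaptive algorithms and remains valid for up to $cd$ passes, for a small constant $c$. A momentum variant of EmbracingFL matches it for each fixed number of passes.

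Without label noise there is a sharp threshold. Suppose layer $\ell$ has $d_\ell$ parameters and is trained on $N_\ell$ samples. The risk can be made arbitrarily small with a number of passes independent of $d$ **if and only if $\sum_\ell d_\ell/N_\ell\le1$**. Otherwise, going below an explicit floor takes $\Omega(d)$ passes, even though all clients share one minimizer. EmbracingFL with one full-batch local step is strictly suboptimal in this model, and can diverge even when the strong clients alone would succeed.

## 1 Introduction

Many devices in Federated Learning (FL) cannot afford a full backward pass. Lee et al. [1] admit them through EmbracingFL. The model is split as $x=(y,z)$. Strong clients train everything. Weak clients run a forward pass through the input-side layers $y$, cache the result, and train the output-side layers $z$.

The convergence bound in [1] contains a non-vanishing term $\frac{14}{3s}\bar\sigma_y^2$, where $s$ counts the strong clients and $\bar\sigma_y^2$ measures gradient heterogeneity in $y$. One might hope to remove this floor with identically distributed data or a better optimizer. Lee et al. also leave open how far the number of forward passes can be reduced. Both issues lead to one question: *how much of a sample is lost when its owner can evaluate a layer but cannot differentiate it?*

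Our starting observation is that the error in a frozen layer acts as label noise for the client that freezes it. Heuristically, if the current risk is $E$, then $N_\ell$ samples estimate layer $\ell$ with risk $Ed_\ell/N_\ell$. One round therefore multiplies the risk by

$$\Lambda=\sum_\ell \frac{d_\ell}{N_\ell}.$$

We prove that $\Lambda=1$ is the exact threshold for all algorithms in noiseless, high-dimensional Gaussian linear regression. Equivalently, the effective sample size is the *harmonic mean*, over parameters, of the number of samples that train each parameter. With $n_s$ strong samples, $n_w$ weak samples and $d_y$ frozen parameters, the condition $\Lambda\le1$ reads

$$n_s+\Big(1-\frac{d_y}{n_s}\Big)n_w\ \ge\ d. \tag{1}$$

In this sense a weak sample is worth exactly $1-d_y/n_s$ of a strong one.

The threshold follows from an exact formula for the optimal risk after $T$ forward passes, which also allows label noise (Theorems 1 and 2). We then show that EmbracingFL with one full-batch local step diverges in part of the region where recovery is possible (Theorem 3).

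All results concern the linear model and the oracle of Section 3. The upper bounds let $d\to\infty$ with the number of rounds fixed. We make no claim about nonlinear networks.

## 2 Related Work

**Training on Heterogeneous Clients** – HeteroFL [2] and FjORD [3] give weak clients narrower models. FedPLT [4] spreads the trained blocks evenly across clients, and HO-FL [5] replaces missing gradients by zeroth-order estimates. These works, like [1], study particular methods. Cheng et al. [6] compare personalization methods in a high-dimensional linear model without restricting back-propagation.

**Message Passing** – Our algorithm is a form of approximate message passing (AMP) [7], with a block recursion like that of spatial coupling [8]. Treating the unknown part of a design matrix as extra noise is an idea from [9]. Celentano, Montanari and Wu [10, 11] prove that AMP is optimal among general first-order methods with a constant number of iterations and access to both the matrix and its transpose. Fu et al. [12] treat polynomial estimators of sublinear degree in a symmetric matrix model. Our lower bound allows arbitrary computation, gives away the trained blocks entirely, and permits linearly many passes through the frozen blocks.

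**Matrix–Vector Lower Bounds** – Simchowitz et al. [13] use changes of measure against adaptive queries. The closest lower bound is by Dereziński, Epperly and Meyer [14], who show that solving a $d\times d$ orthogonal system takes $\Omega(d)$ products when the transpose is unavailable. Here only some blocks lack a transpose. We locate exactly where linear hardness begins and find the optimal error on both sides.

## 3 Partial Model Training Framework

### 3.1 Problem Setting

**Assumption 1 (Sizes).** There are $k$ layers and $m$ clients. Layer $\ell$ has $d_\ell=\delta_\ell d$ parameters, and client $i$ has $n_i=\alpha_id$ samples. The numbers $k,m$ and the positive rationals $\delta_\ell,\alpha_i$ are fixed, with $\sum_\ell\delta_\ell=1$. Client $i$ trains a fixed nonempty set $L_i$ of layers. It is *strong* if $L_i$ contains every layer, and *weak* otherwise. Put $n=\sum_in_i$ and $N_\ell=\nu_\ell d=\sum_{i:\ell\in L_i}n_i$. Every $N_\ell$ is positive.

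**Assumption 2 (Data).** The matrix $A_i\in\mathbb R^{n_i\times d}$ has i.i.d. $N(0,1/d)$ entries. The teacher has layers $x^*_\ell\sim N(0,p_\ell I)$ with $0<p_\ell\le1$. The labels are $b_i=A_ix^*+\xi_i$, where $\xi_i\sim N(0,\sigma^2I)$ and $\sigma\ge0$. The features, teacher layers and noises are independent, and the parameters are known.

The local loss is $F_i(x)=\frac12\|A_ix-b_i\|^2$. The risk, or excess test error, is $\mathcal R(x)=\|x-x^*\|^2/d$.

**Assumption 3 (Access).** Let $H_i$ consist of the columns of $A_i$ outside $L_i$, and let $B_i$ be $A_i$ with those columns set to zero. A *$T$-pass algorithm* receives every $b_i$ and $B_i$ for free. In each of $T$ successive forward passes, it chooses a vector $q^i$ for every weak client and receives $H_iq^i$. It then outputs $\hat x$. It may be randomized, and its computation is unrestricted.

This covers every method that sees the data through per-sample outputs, labels and gradients of the assigned layers. In particular, $T$ rounds of EmbracingFL form a $T$-pass algorithm, for any number of local steps and any aggregation rule. Devices that share a layer set and receive the same broadcast can be merged into one client. Schemes that change $L_i$ over time are not covered.

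### 3.2 Capacity-Aware Momentum Strategy

Let $e,\bar e\in[0,\infty)^k$ represent the per-parameter errors of the current and cached models. With the convention $\alpha_i/0=\infty$, define

$$\theta_i(e,\bar e)=\sigma^2+\sum_{\ell\in L_i}\delta_\ell e_\ell+\sum_{\ell\notin L_i}\delta_\ell\bar e_\ell,\qquad 
\Phi_\ell(e,\bar e)=\Big(\frac1{p_\ell}+\sum_{i:\ell\in L_i}\frac{\alpha_i}{\theta_i(e,\bar e)}\Big)^{-1}.$$

> **Algorithm 1.** Start from $x=\bar x=0$, $g^i=0$ and $e=\bar e=p$. In each round:
>
> 1. If a forward pass is scheduled, set $\bar x\leftarrow x$ and $\bar e\leftarrow e$, and refresh the caches.
> 2. Let $x^i$ equal $x$ on $L_i$ and $\bar x$ elsewhere. With $\beta_i=\sum_{\ell\in L_i}\delta_\ell e_\ell$, client $i$ computes
> $$g^i\leftarrow\big(\beta_ig^i-\nabla_{L_i}F_i(x^i)\big)/\theta_i(e,\bar e).$$
> 3. The server sets $e\leftarrow\Phi(e,\bar e)$, and then
> $$x_\ell\leftarrow(1-e_\ell/p_\ell)\,x_\ell+e_\ell\sum_{i:\ell\in L_i}g^i_\ell .$$

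The initial cache is zero and costs no pass. Clients need only the partial gradients that EmbracingFL already uses. The main change is a momentum coefficient $\beta_i/\theta_i$ that depends on the client's capacity.

### 3.3 Convergence Analysis

Set $e^{(-1)}=p$. For $T\ge0$, let $e^{(T)}$ be the largest solution of $e=\Phi(e,e^{(T-1)})$, and put $E_T=\sum_\ell\delta_\ell e^{(T)}_\ell$. Appendix A shows that $E_T$ decreases to $E_\infty$, the largest solution of

$$E=\psi(E):=\sum_\ell\delta_\ell\Big(\frac1{p_\ell}+\frac{\nu_\ell}{\sigma^2+E}\Big)^{-1}. \tag{2}$$

All proofs are in Appendices B and C.

**Theorem 1 (optimal risk).** *Under Assumptions 1–3, fix $\epsilon>0$.*

*(a) There are $c,d_0>0$ such that, for all $d\ge d_0$ and $T\le cd$, every $T$-pass algorithm satisfies*
$$\Pr\big[\mathcal R(\hat x)<E_T-\epsilon\big]\le \exp(-cd).$$

*(b) For every fixed $T$ there is an $h$ such that Algorithm 1, run for $(T+1)h$ rounds with a pass before rounds $h+1,2h+1,\dots,Th+1$, satisfies $\lim_{d\to\infty}\mathbb E\,\mathcal R(x)\le E_T+\epsilon$.*

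In the *two-tier* setting the layers are $y$ and $z$. Strong clients hold $n_s>0$ samples in total. Weak clients hold $n_w>0$ samples and train only $z$.

**Theorem 2 (harmonic-mean law).** *Under Assumptions 1–3, let $\sigma=0$.*

*(a) If $\Lambda\le1$, then $E_\infty=0$. With a pass between consecutive rounds, the limiting risk of Algorithm 1 after $t$ rounds is at most $\Lambda^t$ and tends to zero as $t\to\infty$.*

*(b) If $\Lambda>1$, then $E_\infty$ is the unique positive root of*
$$\sum_\ell\frac{\delta_\ell}{\nu_\ell+E/p_\ell}=1.$$
*For every $\epsilon>0$, reaching risk below $E_\infty-\epsilon$ with constant probability requires $\Omega(d)$ passes.*

*(c) In the two-tier setting with $d_y<n_s<d$ and $\Lambda<1$, the optimal contraction per pass is*
$$\lim_{T\to\infty}\frac{E_T}{E_{T-1}}=\rho:=\frac{d_y\,(d-n_s)}{(n_s-d_y)(n-d)}.$$

**Remark 1.** Let $\sigma=0$, $n>d$ and $\Lambda>1$. Every client's gradient vanishes at $x^*$. The loss $F=\sum_iF_i$ has Hessian at least $(\sqrt{n/d}-1)^2-o(1)$ with high probability [15], and its condition number is bounded. Nevertheless, every algorithm with $o(d)$ passes has, with high probability,
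$$\|\nabla F(\hat x)\|^2/d\ \ge\ (\sqrt{n/d}-1)^4E_\infty-o(1).$$
So the floor also appears in the gradient norm, the criterion used in [1]. The order $\Omega(d)$ is tight, since $d$ passes reveal every $H_i$ and hence $x^*$.

**Remark 2.** When every $L_i$ is an output-side suffix, as in [1], isotropy is unnecessary. Suppose the rows have a known positive definite covariance $R^\top R/d$, with $R$ lower triangular. Write $A_i=\tilde A_iR$ with $\tilde A_i$ isotropic. The suffix columns of $A_i$ and $\tilde A_i$ determine each other, and so do their forward passes. Theorems 1 and 2 therefore hold in the coordinates $Rx$, with the prior placed on $Rx^*$. The threshold is unchanged.

## 4 Comparative Study

### 4.1 EmbracingFL vs. the Optimal Method

With two tiers, one full-batch local step and equal sample weights, EmbracingFL is

$$y_{t+1}=y_t-\eta_y\sum_{i\text{ strong}}\nabla_yF_i(x_t),\qquad z_{t+1}=z_t-\eta_z\sum_{i}\nabla_zF_i(x_t),\qquad x_0=0. \tag{3}$$

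**Theorem 3.** *Under Assumptions 1–3 with two tiers, let $\sigma=0$, $n_s>d_y$ and $n>d$. If*
$$\rho_{\rm E}:=\frac{d_y\,d_z\,n_w}{(n_s-d_y)(n-d_y)(n-d)}>1,$$
*then for all constant step sizes $\eta_y,\eta_z>0$, iteration (3) satisfies $\sup_t\lim_{d\to\infty}\mathbb E\,\mathcal R(x_t)=\infty$.*

Direct calculation gives $\rho_{\rm E}=\rho+d_y/(n-d_y)$, and $\rho<1$ is equivalent to $\Lambda<1$ here. Thus (3) diverges in a strictly larger region than the one where recovery is hard. This does not contradict [1], whose uniform heterogeneity bound fails for these quadratics.

The table evaluates our formulas for $p_y=p_z=1$. Iteration (3) diverges in all three cases.

| $d_y/d$ | $n_s/d$ | $n_w/d$ | $\Lambda$ | $\rho_{\rm E}$ | Best possible behavior |
|---|---|---|---|---|---|
| 0.5 | 0.60 | 1.40 | 1.083 | 2.33 | Floor $0.060$, although $n=2d$ |
| 0.8 | 0.90 | 1.10 | 0.989 | 1.47 | Risk shrinks by a factor tending to $0.8$ per pass |
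| 0.9 | 1.05 | 0.15 | 0.940 | 1.50 | Strong clients alone recover $x^*$ |

### 4.2 Nested vs. Balanced Assignments

Suppose client $i$ trains $C_i$ parameters. Jensen's inequality gives $\Lambda\ge d^2/\sum_in_iC_i$, with equality exactly when all $N_\ell$ agree. This supports the balanced assignments of [4].

Nested assignments are the opposite extreme. The $r$ largest per-parameter sample counts sum to at most $\sum_in_i\min(r,C_i)$, with equality for nested sets. By Karamata's inequality, nested sets maximize $\Lambda$. In this model, suffix assignments have the worst threshold among all assignments with the same parameter budgets.

## 5 Conclusion

In high-dimensional Gaussian linear regression, the number of forward passes determines the best error of partial model training. Without label noise, the floor can be removed in a dimension-free number of passes exactly when $\sum_\ell d_\ell/N_\ell\le1$. The optimal error for a large linear number of passes, and the extension to networks that learn features, remain open.

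## Appendix A: Theoretical Analysis Preliminary

**Notations** – We stack the $A_i$ and $B_i$ into $A$ and $B$. The block $A_{i\ell}$ belongs to client $i$ and layer $\ell$. For a set $J$ of layers, $x_J$ is the corresponding subvector and $\Sigma_J$ the principal submatrix. Put $\delta_*=\min_\ell\delta_\ell$. Constants may depend on the fixed model parameters.

**The Recursion** – The map $\Phi$ is continuous, nondecreasing and bounded by $p$. Iterating $\Phi(\cdot,\bar e)$ from $p$ therefore decreases to its largest fixed point. This point is nondecreasing in $\bar e$ and dominates every $f\ge0$ with $f\le\Phi(f,\bar e)$.

Since $e^{(0)}\le e^{(-1)}$, the sequence $e^{(T)}$ decreases. Its limit solves $e=\Phi(e,e)$ and, by induction, dominates every solution. When $e=\bar e$, all $\theta_i$ equal $\sigma^2+\sum_\ell\delta_\ell e_\ell$, which gives (2).

**Gaussian Facts** – For $M=2+\sqrt{n/d}$, the event
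$$\mathcal G=\{\|A\|\le M,\ \|x^*\|^2\le2d\}$$
fails with probability $\exp(-\Omega(d))$ [15].

Let $w\sim N(\mu,\Gamma)$ have dimension at most $d$, with $\Gamma\preceq I$. For $\lambda\ge0$,
$$\mathbb E\exp(-\lambda\|w\|^2)\le\det(I+2\lambda\Gamma)^{-1/2}\le\exp(-\lambda\operatorname{tr}\Gamma+\lambda^2d).$$
Hence, for $a\ge0$,
$$\Pr\big[\|w\|^2\le\operatorname{tr}\Gamma-a\big]\le\exp(-a^2/4d). \tag{4}$$

For an $a\times b$ standard Gaussian matrix $G$ with $a-b\ge4$, we have $\mathbb E\|G^+\|_F^2=b/(a-b-1)$. If $a/b>1$ is fixed, each fixed moment of $\sqrt a\,\|G^+\|$ is bounded for large $a$ [16, §10.1].

**Static Model** – Given $\bar f\ge0$, put
$$\bar v_i=\sigma^2+\sum_{\ell\notin L_i}\delta_\ell\bar f_\ell .$$
In the *static model*, one observes only $B$ and $b'_i=B_ix^*+\sqrt{\bar v_i}\,\xi'_i$, where the $\xi'_i$ are independent standard Gaussian vectors. For strong clients these are the original observations.

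**Words** – We use the Wick words of free probability [17, 18]. A *letter* $X$ is a block $A_{i\ell}$ or its transpose. Let $\kappa(X)$ be its number of columns divided by $d$. A *seed* $\zeta$ is one of the vectors $x^*_\ell,\xi_i$. A *word* is a string $X_1\cdots X_r\zeta$ whose adjacent client and layer indices match. Define random vectors by $[\zeta]=\zeta$ and

$$[Xw]=\begin{cases}X[w]-\kappa(X)[w']&\text{if }w=X^\top w',\\ X[w]&\text{otherwise.}\end{cases} \tag{5}$$

For a formal combination $\phi=\sum_w\phi_w[w]$ with coefficients independent of $d$, put $X\diamond\phi=\sum_w\phi_w[Xw]$. Write $|\phi|^2$ for the limiting mean square per coordinate.

Lemma 4 in Appendix C shows that distinct words are asymptotically orthogonal and that $|X\diamond\phi|^2=\kappa(X)|\phi|^2$.

## Appendix B: Proof of Main Theorems and Lemmas

### B.1 Proof of Theorem 1

**Part (a).** Condition on the algorithm's randomness. By Gram–Schmidt we may assume that each weak client's queries are orthonormal. Let $Q^i_t$ hold its first $t$ queries, and define
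$$v_i^t=\sigma^2+\tfrac1d\operatorname{dist}^2\big(x^*_{L_i^c},\operatorname{span}Q^i_t\big).$$
We show inductively that these distances stay large. Lemma 1 reduces each step to the static model, and Lemma 2 bounds what is possible there.

Assume $E_T>\epsilon$, since otherwise there is nothing to prove. For $0\le t\le T$ we have $\theta_i(e^{(t)},e^{(t-1)})\ge E_t>\epsilon$. Consequently,
$$e^{(t)}_\ell\ge\mu:=\min_{\ell'}(1/p_{\ell'}+\nu_{\ell'}/\epsilon)^{-1}.$$

Put $\lambda=1-\epsilon$ and $f^{(t)}=\lambda e^{(t)}$. Since $\theta_i(\lambda e,\lambda\bar e)\ge\lambda\theta_i(e,\bar e)$,
$$\frac1{\Phi_\ell(f^{(t)},f^{(t-1)})}\le\frac1{p_\ell}+\frac1\lambda\Big(\frac1{e^{(t)}_\ell}-\frac1{p_\ell}\Big)=\frac{1-\epsilon e^{(t)}_\ell/p_\ell}{f^{(t)}_\ell}.$$
Thus $\Phi_\ell(f^{(t)},f^{(t-1)})\ge f^{(t)}_\ell+2\gamma$, where $2\gamma=\epsilon\lambda\mu^2$ does not depend on $t$ or $T$.

Let $\bar v_i^t$ be the static noise levels for $\bar f=f^{(t-1)}$. For weak clients they are at least $v_0=\delta_*\lambda\mu$. Let $\mathcal A_t$ be the event that $v^t_i\ge\bar v^t_i$ for every weak client. By (4), $\mathcal A_0$ fails with probability $\exp(-\Omega(d))$.

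Take $c_1$ from Lemma 2 and apply Lemma 1 with $\eta=c_1/4$. Let $J$ be a nonempty set of layers, and let $U$ be a subspace of dimension at most $c_1d$ computed after $t$ passes. Then
$$\Pr\Big[\mathcal G,\ \mathcal A_t,\ \operatorname{dist}^2(x^*_J,U)<d\sum_{\ell\in J}\delta_\ell f^{(t)}_\ell\Big]\le K^{t+1}\exp(-3c_1d/4). \tag{6}$$
For $T\le cd$ with $c$ small, the right side is at most $\exp(-c_1d/2)$.

For $t<T$, the matrix $Q^i_{t+1}$ is determined after $t$ passes. Apply (6) with $J=L_i^c$ and $U=\operatorname{span}Q^i_{t+1}$. This gives
$$\Pr[(\mathcal G\cap\mathcal A_t)\setminus\mathcal A_{t+1}]\le m\exp(-c_1d/2).$$
Finally, apply (6) at $t=T$ with all layers and $U=\operatorname{span}\hat x$. A union bound shows that $\mathcal R(\hat x)\ge\lambda E_T\ge E_T-\epsilon$, except with probability $\exp(-\Omega(d))$. Decreasing $c$ gives the statement.

**Part (b).** By Lemma 3, it suffices to study the deterministic vector $e$ in Algorithm 1. Let $e^{h,j}$ be its value after $(j+1)h$ rounds, with $e^{h,-1}=p$. For $h\ge h_0$, monotonicity gives
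$$e^{h,j}\le\Phi(\cdot,e^{h,j-1})^{\circ h_0}(p).$$
Let $h\to\infty$ and then $h_0\to\infty$. By continuity and induction on $j$, we get $\limsup_he^{h,j}\le e^{(j)}$. Take $j=T$. ∎

**Lemma 1 (removing forward passes).** *For all $v_0,\eta>0$ there is a constant $K$ with the following property. Fix a static model with $\bar v_i\ge v_0$ for every weak client, and any notion of success depending on $x^*$ and an output. Suppose that every randomized procedure in this static model succeeds with probability at most $\pi$. Then every deterministic $t$-pass algorithm with orthonormal queries satisfies*
$$\Pr\big[\text{success},\ \mathcal G,\ v^t_i\ge\bar v_i\text{ for all weak }i\big]\le K^{t+1}\exp(\eta d)\,\pi .$$

*Proof.* Condition on $x^*$, $B$ and the strong clients' labels. For each weak client, write
$$Q_i=Q^i_t,\qquad W_i=H_iQ_i,\qquad \omega_i=Q_i^\top x^*_{L_i^c},\qquad v_i=v_i^t.$$
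The remaining transcript is $(b_i,W_i)_{i\text{ weak}}$.

*The transcript density.* Suppose first that the queries are fixed in advance. Then $W_i$ has i.i.d. $N(0,1/d)$ entries, and
$$b_i-B_ix^*-W_i\omega_i=H_i(I-Q_iQ_i^\top)x^*_{L_i^c}+\xi_i$$
is an independent $N(0,v_iI)$ vector. Writing $\varphi_v$ for the density of i.i.d. $N(0,v)$ entries, the transcript has density
$$P_{\omega,v}=\prod_{i\text{ weak}}\varphi_{1/d}(W_i)\,\varphi_{v_i}(b_i-B_ix^*-W_i\omega_i). \tag{7}$$

For adaptive queries, the same formula holds wherever all $v_i>0$, with $\omega$ and $v$ evaluated along the transcript. Indeed, each successive piece of the transcript is an affine function of the Gaussian variables $(H_i,\xi_i)_i$, with coefficients determined by earlier pieces. By induction, its conditional density is the one it would have if those coefficients were fixed in advance. The product of these densities is (7).

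*Rounding.* On the event in the lemma,
$$\|W_i\|\le M,\qquad\|\omega_i\|\le\sqrt{2d},\qquad \bar v_i\le v_i\le\sigma^2+2.$$
Fix $\chi>0$. Round $\omega_i$ to a point $\tilde\omega_i$ of a fixed $\chi\sqrt d$-net of this ball, of size at most $(1+2\sqrt2/\chi)^t$. Round $v_i$ to an integer power $\tilde v_i$ of $1+\chi$ lying in $[(1+\chi)v_i,(1+\chi)^2v_i]$. There are at most $K^{t+1}$ possible tuples $(\tilde\omega,\tilde v)$, where $K$ is independent of $t$ and $d$.

Put $\Delta=W_i(\omega_i-\tilde\omega_i)$, so that $\|\Delta\|\le M\chi\sqrt d$. The inequality $\|r+\Delta\|^2\le(1+\chi)\|r\|^2+(1+1/\chi)\|\Delta\|^2$ gives, for every $r$,
$$\frac{\varphi_{v_i}(r)}{\varphi_{\tilde v_i}(r+\Delta)}\le(1+\chi)^{n_i}\exp\Big(\frac{\|\Delta\|^2}{2\chi v_i}\Big)\le\exp\Big(\chi n_i+\frac{\chi M^2d}{2v_0}\Big).$$
Choose $\chi$ so that the product over clients is at most $\exp(\eta d)$. On the relevant transcripts, the true density is then at most
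$$\exp(\eta d)\sum_{(\tilde\omega,\tilde v)}P_{\tilde\omega,\tilde v},$$
where the sum runs over the fixed tuples with $\tilde v_i\ge\bar v_i$.

*Simulation.* Each $P_{\tilde\omega,\tilde v}$ can be sampled in the static model without knowing $x^*$. Draw $W_i$ with i.i.d. $N(0,1/d)$ entries and set
$$b_i=b'_i+W_i\tilde\omega_i+\sqrt{\tilde v_i-\bar v_i}\;\xi''_i,$$
where $\xi''_i$ is fresh standard Gaussian noise. Run the algorithm on these labels, answering its queries with successive columns of $W_i$.

This is a static procedure. After averaging over the conditioned variables, it succeeds with probability at most $\pi$. Summing over the tuples proves the lemma. ∎

The next lemma is a one-sided form of the deterministic equivalents for matrices with a variance profile [19]. We prove it directly, including the case of noiseless rows.

**Lemma 2 (static lower bound).** *For each $\gamma>0$ there is $c_1>0$ such that the following holds for all large $d$, uniformly over $f,\bar f\ge0$ satisfying $\Phi_\ell(f,\bar f)\ge f_\ell+2\gamma$ for every $\ell$. Let $J$ be a nonempty set of layers. Every subspace $U$ of dimension at most $c_1d$, chosen by a randomized procedure in the static model for $\bar f$, satisfies*
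$$\Pr\Big[\operatorname{dist}^2(x^*_J,U)<d\sum_{\ell\in J}\delta_\ell f_\ell\Big]\le\exp(-c_1d).$$

*Proof.* The hypothesis forces every $\theta_i=\theta_i(f,\bar f)$ to be positive.

For a set $S$ of rows, let $\Sigma^S\preceq I$ be the covariance of $x^*$ given $B$ and $b'_S$. It depends only on the rows of $B$ in $S$. One further scalar linear observation subtracts a positive semidefinite matrix of rank and norm at most one. Replacing one row therefore changes $\operatorname{tr}\Sigma^S_J$ by at most one. McDiarmid's inequality gives
$$\Pr\big[\operatorname{tr}\Sigma^S_J\le\mathbb E\operatorname{tr}\Sigma^S_J-a\big]\le\exp(-2a^2/n). \tag{8}$$

We claim that $\mathbb E\Sigma^S_{jj}\ge f_\ell+\gamma$ for every $S$ and every coordinate $j$ in layer $\ell$. We use induction on $|S|$. The empty set is covered by $p_\ell\ge\Phi_\ell(f,\bar f)$.

Fix $S$ and $j$. Let $C$ be the covariance of $b'_S$ given $B$ and $x^*_j$. It does not depend on column $j$ of $B$. For a row $a\in S$ belonging to client $i$,
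$$\operatorname{Var}(b'_a\mid B,x^*_j,b'_{S\setminus a})=\bar v_i+B_{a\cdot}\Sigma'B_{a\cdot}^\top .$$
Here $\Sigma'$ is obtained from $\Sigma^{S\setminus a}$ by also conditioning on $x_j^*$. It is independent of $B_{a\cdot}$. By the induction hypothesis and (8),
$$\operatorname{tr}\Sigma'_{L_i}\ge d\sum_{\ell'\in L_i}\delta_{\ell'}f_{\ell'}+\tfrac23\gamma\delta_*d-1,$$
except with probability $\exp(-\Omega(d))$. By (4), the conditional variance is then at least $\theta_i$, with another exponentially small exception.

Take a union bound over $a\in S$. With probability at least $1-\gamma$, the matrix $C$ is invertible and $(C^{-1})_{aa}\le1/\theta_i$ for every such row $a$ and its owner $i$. This event depends only on $C$. On it,
$$\Sigma^S_{jj}=\big(1/p_\ell+B_{Sj}^\top C^{-1}B_{Sj}\big)^{-1},\qquad 
\mathbb E\big[B_{Sj}^\top C^{-1}B_{Sj}\mid C\big]\le\sum_{i:\ell\in L_i}\frac{\alpha_i}{\theta_i}.$$
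Jensen's inequality gives
$$\mathbb E\Sigma^S_{jj}\ge(1-\gamma)\Phi_\ell(f,\bar f)\ge f_\ell+\gamma,$$
where we used $\Phi_\ell\le1$. This proves the claim.

Now take all rows. By (8), the posterior covariance of $x^*_J$ has trace at least $d\sum_{\ell\in J}\delta_\ell f_\ell+\frac23\gamma\delta_*d$, except with probability $\exp(-\Omega(d))$. Given the observations and the procedure's randomness, $U$ is fixed. Projecting onto $U^\perp$ lowers the trace by at most $c_1d$. Choose $c_1\le\gamma\delta_*/3$ small enough and apply (4). ∎

**Lemma 3 (error of Algorithm 1).** *Fix a schedule of passes. Let $x_t$ and $e_t$ be the values of $x$ and $e$ after $t$ rounds. Then $\mathbb E\|x_{t,\ell}-x^*_\ell\|^2/d_\ell\to e_{t,\ell}$ as $d\to\infty$.*

*Proof.* Let $x^i_t$, $\theta_{i,t}>0$ and $\beta_{i,t}$ be the quantities used in round $t+1$. Put $u_t=x^*-x_t$ and $u^i_t=x^*-x^i_t$. Define $r^i_{-1}=0$ and
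$$\theta_{i,t}r^i_t=b_i-A_ix^i_t+\beta_{i,t}r^i_{t-1}.$$
The client's message in that round is $g^i_\ell=A_{i\ell}^\top r^i_t$. We prove inductively that
$$u_{t,\ell}=\frac{e_{t,\ell}}{p_\ell}x^*_\ell-e_{t,\ell}\sum_{i:\ell\in L_i}A_{i\ell}^\top\diamond r^i_{t-1}, \tag{9}$$
$$\theta_{i,t}r^i_t=\xi_i+\sum_\ell A_{i\ell}\diamond u^i_{t,\ell}. \tag{10}$$

Equation (9) holds at $t=0$. Suppose it holds up to time $t$. For $\ell\in L_i$, (5) gives
$$A_{i\ell}u_{t,\ell}=A_{i\ell}\diamond u_{t,\ell}-\delta_\ell e_{t,\ell}r^i_{t-1}.$$
For $\ell\notin L_i$ there is no correction, because no word of $u^i_{t,\ell}$ begins with $A_{i\ell}^\top$. The corrections cancel the momentum term, which proves (10).

By (5) and (10), for $\ell\in L_i$,
$$A_{i\ell}^\top r^i_t=A_{i\ell}^\top\diamond r^i_t+(\alpha_i/\theta_{i,t})\,u_{t,\ell}.$$
Substitute this into the server update and use
$$e_{t+1,\ell}\sum_{i:\ell\in L_i}\alpha_i/\theta_{i,t}=1-e_{t+1,\ell}/p_\ell.$$
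This gives (9) at time $t+1$.

The summands in (9), and those in (10), are orthogonal by Lemma 4. If $|u_{t',\ell}|^2=e_{t',\ell}$ for all $t'\le t$, then (10) gives $|r^i_t|^2=1/\theta_{i,t}$. Hence
$$|u_{t+1,\ell}|^2=e_{t+1,\ell}^2\Big(\frac1{p_\ell}+\sum_{i:\ell\in L_i}\frac{\alpha_i}{\theta_{i,t}}\Big)=e_{t+1,\ell}.\qquad∎$$

### B.2 Proof of Theorem 2

For $\sigma=0$ and $E>0$,
$$\frac{\psi(E)}E=\sum_\ell\frac{\delta_\ell}{\nu_\ell+E/p_\ell}.$$
This ratio decreases strictly from $\Lambda$ to $0$. Thus (2) has a positive root exactly when $\Lambda>1$, and that root is unique. Part (b) follows from Theorem 1(a).

With a pass between consecutive rounds, Lemma 3 shows that the limiting risk evolves by $E\mapsto\psi(E)$, starting from $\sum_\ell\delta_\ell p_\ell\le1$. If $\Lambda\le1$, then $\psi(E)<\Lambda E\le E$ for $E>0$. This proves (a).

For (c), write $\alpha_s=n_s/d<1$ and $\alpha_w=n_w/d$. If $e^{(T-1)}>0$, every sufficiently small constant vector $f$ satisfies $f\le\Phi(f,e^{(T-1)})$. Hence $e^{(T)}>0$ for all $T$.

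Put $a_T=\delta_ye^{(T)}_y$ and $a'_T=\delta_ze^{(T)}_z$, so that $E_T=a_T+a'_T\to0$. The fixed-point equations are
$$\delta_y=\frac{a_T}{p_y}+\frac{\alpha_sa_T}{E_T},\qquad 
\delta_z=\frac{a'_T}{p_z}+\frac{\alpha_sa'_T}{E_T}+\frac{\alpha_wa'_T}{a_{T-1}+a'_T}.$$
The first gives $a_T/E_T\to d_y/n_s$. The second then gives $a'_T/(a_{T-1}+a'_T)\to(d-n_s)/n_w$. Therefore
$$\frac{a_T}{a'_T}\to\frac{d_y}{n_s-d_y},\qquad \frac{a'_T}{a_{T-1}}\to\frac{d-n_s}{n-d}.$$
Multiplying gives $a_T/a_{T-1}\to\rho$, and so $E_T/E_{T-1}\to\rho$. ∎

### B.3 Proof of Theorem 3

Merge the clients of each tier and write
$$A=\begin{pmatrix}Y&Z\\H&Z'\end{pmatrix},\qquad B=\begin{pmatrix}Y&Z\\0&Z'\end{pmatrix},\qquad B_w=(0\ \ Z'),\qquad D=\operatorname{diag}(\eta_yI,\eta_zI).$$
The error $u_t=x^*-x_t$ obeys
$$u_{t+1}=u_t-D\big(B^\top Bu_t+B_w^\top Hu_{t,y}\big).$$
Each $u_t$ is a finite combination of words that do not contain $H^\top$.

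**The limiting space.** Complete the span of the words in the norm $\|\phi\|_*^2=\lim_d\mathbb E\|\phi\|^2/d$. In place of the zero noise seeds, include an independent seed $\zeta\sim N(0,I_{n_w})$ for the weak client.

By (5) and Lemma 4, each letter acts as a bounded operator, being the sum of a shift and a backward shift. Its transpose acts as its adjoint. Hence, for $\lambda>0$, the operator $G_\lambda=(B^\top B+\lambda D^{-1})^{-1}$ is positive definite and is a norm limit of polynomials in the blocks of $B$.

Suppose that $\sup_t\|u_t\|_*<\infty$. Then $\bar u=\sum_{t\ge0}(1+\lambda)^{-t-1}u_t$ converges, and the recursion gives
$$\bar u=G_\lambda D^{-1}x^*-G_\lambda B_w^\top H\bar u_y. \tag{11}$$
The two terms are orthogonal, since only the words of the second contain $H$.

**The frozen block acts as fresh noise.** Let $P$ be a polynomial in the blocks of $B$, with $P\zeta=\sum_vP_v[v\zeta]$. Let $\phi=\sum_w\phi_w[w]$ be a combination in layer $y$ that avoids $H^\top$. By (5),
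$$PH\phi=\sum_{v,w}P_v\phi_w[vHw].$$
These words are distinct, because $v$ contains no $H$. Lemma 4 gives $\|PH\phi\|_*=\|P\zeta\|_*\|\phi\|_*$, and this identity extends to limits.

Taking the $y$-component of (11) yields
$$\|\bar u_y\|_*^2=\|(G_\lambda D^{-1}x^*)_y\|_*^2+\rho(\lambda)\|\bar u_y\|_*^2,\qquad \rho(\lambda):=\|(G_\lambda B_w^\top\zeta)_y\|_*^2 .$$
The vector $(G_\lambda D^{-1}x^*)_y$ is nonzero, since its inner product with $x^*_y$ is $\langle x^*_y,G_\lambda x^*_y\rangle_*/\eta_y>0$. Thus $\rho(\lambda)<1$ for every $\lambda>0$.

**The limit $\lambda\to0$.** Approximate the inverse by polynomials on a bounded interval. Since $\|A\|$ has Gaussian tails, $\rho(\lambda)$ equals the limit of the finite-dimensional quantity $\mathbb E\|(G_\lambda B_w^\top\zeta)_y\|^2/d$.

Let $O$ have orthonormal columns spanning $\operatorname{range}(Y)^\perp$, and put
$$V=\begin{pmatrix}O^\top Z\\Z'\end{pmatrix}.$$
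This is an $(n-d_y)\times d_z$ Gaussian matrix, independent of $(Y,Y^+Z)$. The least-squares solution $(y,z)=B^+(a,a')$ is
$$z=V^+(O^\top a,a'),\qquad y=Y^+(a-Zz).$$
By the Gaussian facts in Appendix A, $\mathbb E\|B^+\|^6=O(1)$. The resolvent identity gives
$$\|(G_\lambda-G_0)B^\top\|\le\lambda\|D^{-1}\|\|B^+\|^3.$$
It therefore suffices to compute at $\lambda=0$, where $(a,a')=(0,\zeta)$.

The rows of $V$ are exchangeable, so
$$\frac{\mathbb E\|z\|^2}d=\frac{n_w}{n-d_y}\cdot\frac{d_z}{n-d-1}.$$
Independence then gives
$$\mathbb E\|y\|^2=\frac{d_y}{n_s-d_y-1}\,\mathbb E\|z\|^2 .$$
Hence $\rho(\lambda)\to\rho_{\rm E}>1$ as $\lambda\to0$, a contradiction. ∎

## Appendix C: Other Lemmas and Proofs

The following orthogonality is standard in free probability. We include the argument for our normalization.

**Lemma 4 (orthogonality of words).** *Let $w=X_1\cdots X_r\zeta$ and $w'$ take values in the same client or layer block, of dimension $q$. Let $\operatorname{var}(\zeta)$ be the variance of one coordinate of $\zeta$. Then*
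$$\frac1q\,\mathbb E\,[w]^\top[w']\ \longrightarrow\ \mathbf 1\{w=w'\}\operatorname{var}(\zeta)\prod_{j=1}^r\kappa(X_j).$$

*Proof.* Different seeds are independent and centered, so assume $w'=X'_1\cdots X'_{r'}\zeta$. Write $[w]=P\zeta$ and $[w']=P'\zeta$. We must compute $\lim\mathbb E\operatorname{tr}(PP'^\top)/q$.

We use the Gaussian moment formula [17, 18]. For a cyclically compatible product of letters with $q$ rows,
$$\frac1q\mathbb E\operatorname{tr}(Y_1\cdots Y_j)\ \longrightarrow\ \sum_\pi\prod_{(a<b)\in\pi}\kappa(Y_a).$$
The sum runs over non-crossing pairings in which every pair satisfies $Y_b=Y_a^\top$. It follows from Wick's formula, whose other terms are $O(1/d)$.

Unrolling (5) expresses $P$ as a sum over sets of disjoint adjacent pairs $XX^\top$, with each chosen pair replaced by $-\kappa(X)$. The same holds for $P'$. Apply the moment formula to each term and reinsert the chosen pairs.

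Each admissible non-crossing pairing of $X_1\cdots X_rX'^\top_{r'}\cdots X'^\top_1$ now receives its usual weight times $\sum_{I}(-1)^{|I|}$. Here $I$ runs over the subsets of its adjacent pairs that lie within one of the two words. This sum vanishes unless there are no such pairs.

A non-crossing pairing with any pair inside one word has an adjacent pair inside that word. The only surviving pairing therefore matches $X_j$ with $X'^\top_j$ for every $j$. It is admissible exactly when $w=w'$, and its weight is $\prod_j\kappa(X_j)$. ∎
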